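# Basins of long cycles under average predictive control with constant gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basins of long cycles stabilized by average predictive control with a constant gain. The map is assumed to be $C^2$, with an attractor that has one unstable direction, a Young tower with exponential tails, and non-arithmetic multipliers. We prove that for every $\eta>0$ a number of gains independent of the period suffices to bring all points of the basin of the tower, outside a set of volume $\eta$, to true cycles of minimal period $T$. This holds for all large $T$ divisible by the period of the tower, and the error is exponentially small after $T$ steps. Consequently, for a suitable single gain the total basin of the $T$-cycles has volume bounded below, and the search by doubling the gain succeeds with probability tending to one. The assumptions hold for almost every logistic map without an attracting cycle and for almost every Benedicks–Carleson Hénon map.

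## 1. Introduction

A chaotic attractor usually contains unstable cycles of arbitrarily large period. Since the work of Ott, Grebogi and Yorke [1], a basic task of chaos control has been to make such a cycle attracting by a small perturbation. When the cycle is unknown, the same perturbation serves to find it. Predictive control [2, 3] builds the perturbation from iterates of the map $f$. Dmitrishin, Iacob and Stokolos [4] proposed averages of iterates, the simplest scheme being
$$x_{n+1}=f\Big(\frac{\theta}{1+\theta}x_n+\frac1{1+\theta}f^T(x_n)\Big).\tag{1}$$
They showed that a $T$-cycle is stable for (1) if each of its multipliers satisfies $|\mu|\,|(\theta+\mu)/(1+\theta)|^T<1$. Since the multipliers are unknown, they doubled the gain $\theta$ until a cycle appeared. In this way they found cycles of length 101 for the Hénon map and many others.

Local stability does not explain these experiments. If $\lambda$ is the Lyapunov exponent, the linearization of (1) at a typical $T$-cycle is valid only within a distance of about $e^{-\lambda T}$ in the unstable direction. Moreover, a given gain suits only cycles whose multiplier is comparable to it. Small basins are singled out in [4] as the main difficulty.

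Related schemes were studied in [5, 6], by local analysis and by simulation. The global results known to us concern scalar maps. Equilibria and cycles of a fixed period are treated in [7, 8]. Ayers et al. [9] prove boundedness of solutions of (1) for generalized tent maps, and leave the global behavior for maps of logistic and Hénon type open.

We estimate the basins of (1) uniformly in the period. The map is $C^2$ and has one unstable direction, a Young tower with exponential tails, and non-arithmetic multipliers. The period $T$ is a large multiple of the period of the tower. Theorem 4.1 states that $K(\eta)$ gains, drawn at random with $\log|\theta|=\lambda T+O(\sqrt T)$, capture on average all but volume $\eta$ of the basin of the tower. Each run is the autonomous system (1), with no noise, switching or derivatives.

The mechanism is as follows. While $\|Df^T(x_n)\|$ is much smaller than $|\theta|$, its logarithm performs a random walk driven by the nearly independent points $x_n$ and $f^T(x_n)$. Once the walk reaches $\log|\theta|$, the control distorts the dynamics strongly, and we do not follow it forward. Instead we start from points that converge to a cycle and construct controlled trajectories backward, with a bounded loss of volume. Gains for which this happens at well separated times give disjoint sets of captured points. Each set has volume at least proportional to that of the common failure set, up to a small error, so the failure set is small.

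The norms of Section 3.1 are the usual ones of Pesin theory, and Lemma 3.2 is a controlled version of Katok's closing lemma [12]. Using chaos to amplify tiny controls is the idea of targeting [13]. The towers are due to Young [10, 11].

## 2. Problem statement

Let $A\subset\mathbb R^m$ be compact and let $f$ be $C^2$ near $A$, with $f(A)\subset\operatorname{int}A$. We assume that $m=1$ or that $\det Df\ne0$ on $A$. We extend $f$ to $\mathbb R^m$ with bounded first and second derivatives. Both the Euclidean norm and volume are denoted by $|\cdot|$. System (1) is $x_{n+1}=F(x_n)$, where
$$F=f\circ G,\qquad G(x)=x+\varepsilon\,(f^T(x)-x),\qquad \varepsilon=\frac1{1+\theta}.\tag{2}$$
For large $|\theta|$ we have $F(A)\subset A$.

We use Young's structure [10] in symbolic form. There is an at most countable alphabet, and each letter $i$ has a length $R_i\in\mathbb N$. The *period of the tower* is $d=\gcd R_i$. To every two-sided code $\omega$ correspond a point $\pi\omega\in A$, a unit vector $e_\omega$ and a hyperplane $E^s_\omega$. With $\sigma$ the shift and $R=R_{\omega_0}$,
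$$f^R(\pi\omega)=\pi\sigma\omega,\qquad Df^Re_\omega=\varphi(\omega)e_{\sigma\omega},\qquad Df^RE^s_\omega=E^s_{\sigma\omega}.$$
The times at which letters begin are called *return times*. The length of a word $\alpha$ is the sum of the lengths of its letters. Its *multiplier* $\mu(\alpha)$ is the product of $\varphi$ over one period of $\dots\alpha\alpha\dots$. We assume the following, for some $C,c,\chi>0$.

**(H1)** The angle between $e_\omega$ and $E^s_\omega$ is bounded below. At every return time $t>0$ we have $|Df^te_\omega|\ge C^{-1}e^{4\chi t}$ and $\|Df^t|E^s_\omega\|\le Ce^{-4\chi t}$.

**(H2)** If $\omega,\omega'$ agree at the places $|i|\le j$, then $\varphi(\omega)/\varphi(\omega')$ is positive and its logarithm is $O(e^{-cj})$. Their points, vectors and hyperplanes are uniformly close when $j$ is large.

**(H3)** There is a shift-invariant Gibbs probability $\nu$ with $\nu[\alpha]\asymp|\mu(\alpha)|^{-1}$ and $\nu(R>t)\le Ce^{-ct}$. The ergodic $f$-invariant probability $\bar\nu$ that it generates (the SRB measure) has positive entropy.

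**(H4)** There is a set $B\subset\operatorname{int}A$ of positive volume, the *basin of the tower*, along whose orbits $\det Df\neq0$. Each $z\in B$ has a time $t_0$ and a code $(\omega_i)_{i\ge0}$, measurable in $z$, with $|f^{t_0+k}z-f^k\pi\omega|\le Ce^{-ck}$ for all $k\ge0$ and every choice of the negative letters. Under volume, the law of this code is absolutely continuous with respect to $\nu$.

**(H5)** (Non-arithmeticity.) The closed group $\Gamma\subset\mathbb R^*$ generated by the ratios $\mu(\beta)/\mu(\alpha)$, over words of equal length, contains $\mathbb R_+$.

The Lyapunov exponent is $\lambda=\int\log|\varphi|\,d\nu\big/\int R\,d\nu$. Throughout, $T$ is a large multiple of $d$.

The sign $\varsigma_T$ of the gain is fixed as follows. If $\Gamma=\mathbb R^*$, put $\varsigma_T=1$, so that the average in (1) is convex. Otherwise all words of length $T$ have multipliers of one sign, and $\varsigma_T$ is the opposite sign. The *dyadic gains* are the numbers $\varsigma_T2^k$, $k\ge1$.

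We say that $\theta$ *captures* $x$ if $f$ has an orbit $(p_k)$ of minimal period $T$, asymptotically stable for $F$, such that
$$|F^k(x)-p_k|\le e^{-\chi k/8}\qquad\text{for all }k\ge T.\tag{3}$$
The problem is to determine how many gains are needed to capture most of $B$.

## 3. Constructing the basins for a controlled system

### 3.1. Adapted norms

Fix a letter $o$. For $z\in B$ put $z_k=f^kz$, and fill the negative places of its code with $o$. Let $(\bar z_k)_{k\in\mathbb Z}$ be the coded orbit with $\bar z_{t_0}=\pi\omega$. Along it we have the matrices $J_k=Df(\bar z_k)$ and an invariant splitting $E^u_k\oplus E^s_k$, with projections $P^u_k,P^s_k$. Let $R(k)$ be the length of the letter covering time $k$. For a small constant $\delta_1>0$ put
$$h_k=\sup_j\big(R(j)-\delta_1|j-k|\big).$$
This is finite for almost every $z$, and $|h_{k+1}-h_k|\le\delta_1$.

**Lemma 3.1.** *There are norms $\|v\|_k=\max(\|P^u_kv\|_k,\|P^s_kv\|_k)$ and a constant $C$, independent of $z$, such that:*

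1. $|v|\le\|v\|_k\le Ce^{Ch_k}|v|$;
2. *$J_k$ multiplies the norm by $a_k\in[e^\chi,C]$ on $E^u_k$, and by at most $e^{-\chi}$ on $E^s_k$;*
3. $\|Df(x)-J_k\|_{k\to k+1}\le\|x-\bar z_k\|_k$.

*Proof.* Let $u_{i,j}$ be the Euclidean expansion of $E^u$ from time $i$ to time $j\ge i$. Inside a letter of length $R$ all derivatives are at most $e^{CR}$. The whole letter expands $E^u$ by at least $C^{-1}$, so each part of it expands by at least $e^{-CR}$. Carrying the splitting to the next return time bounds the projections by $e^{CR}$. With (H1), this gives
$$\|Df^{j-i}|E^s_i\|,\ u_{i,j}^{-1}\le e^{C_1(h_i+h_j)-4\chi(j-i)},\qquad \|P^u_i\|,\|P^s_i\|\le e^{C_1h_i}.$$

On $E^s_k$ put $|v|'=\sup_{j\ge0}e^{2\chi j}|Df^jv|$. On $E^u_k$ use the same formula with backward iterates. If $C_1\delta_1\le2\chi$, then $\max(|P^u_kv|',|P^s_kv|')$ lies between $|v|/2$ and $e^{3C_1h_k}|v|$. Multiply this norm by $C_2e^{3C_1h_k}$. Properties 1 and 2 hold if $C_2\ge2$ and $3C_1\delta_1\le\chi$. The bound on $D^2f$ gives property 3 with a factor $O(1/C_2)$, so it suffices to take $C_2$ large. ∎

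Write $a_{i,j}=a_i\cdots a_{j-1}$. Expanding the product of derivatives gives
$$\sum_{t=i}^{j-1}\|f^{t-i}x-\bar z_t\|_t\le s\le1\quad\Longrightarrow\quad\|Df^{j-i}(x)-J_{j-1}\cdots J_i\|_{i\to j}\le2s\,a_{i,j}.\tag{4}$$

### 3.2. Convergence to a cycle

If $n$ and $n+T$ are return times, let $\Phi(n)$ be the product of $\varphi$ over the letters between them.

**Lemma 3.2.** *There are $\rho>0$ and $j_*$, independent of $z$, with the following property for large $T$. Suppose that $n$ and $n+T$ are return times, and that the code seen from each has the letter $o$ at all places $|i|\le j_*$. Suppose also that*
$$h_n,h_{n+T}\le R_o,\qquad |1+\varepsilon\Phi(n)|\le\rho.$$
*Let $\sum_{t=n}^{n+T}\|f^{t-n}x_n-\bar z_t\|_t\le\rho$ and $x_{k+1}=F(x_k)$. Then $f$ has an orbit $(p_k)$ with $p_{k+T}=p_k$, asymptotically stable for $F$, such that*
$$|x_k-p_k|\le e^{-\chi(k-n)/4},\qquad|\varepsilon\operatorname{tr}Df^T(x_k)|\ge\tfrac12\qquad(k\ge n),$$
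*and $|p_t-\bar z_t|\le e^{-\chi\min(t-n,\,n+T-t)/4}$ for $n\le t<n+T$.*

*Proof.* Relabel time so that $n=0$. Constants below do not depend on $\rho$. By (H2), choose $j_*$ so that the points, vectors and splittings at times $0$ and $T$ are $\rho$-close.

Then $\Pi=P^u_0P^u_T+P^s_0P^s_T$ equals $I+O(\rho)$. Replace $J_{T-1}$ by $\Pi J_{T-1}$ and read indices modulo $T$. The norms at times $0$ and $T$ are uniformly equivalent. Multiply the unstable and stable norms at time $t$ by $c_u^{t/T}$ and $c_s^{t/T}$, with $c_u,c_s\asymp1$, so that $\Pi$ is an isometry on $E^u_T$ and does not expand $E^s_T$.

Now property 2 holds cyclically, with $\chi/2$ in place of $\chi$. Property 3 holds up to a constant, with an additional error $O(\rho)$ at one index. So (4) holds for segments of length at most $T$, with $C(s+\rho)$ in place of $2s$. Moreover,
$$\varepsilon J_{k+T-1}\cdots J_k=-P^u_k+O(\rho),\qquad|\varepsilon|a_{k,k+T}\le2.$$

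Put $\Delta_k=f^Tx_k-x_k$ and $S_k=\sum_{i=0}^{T-1}\|f^ix_k-\bar z_{k+i}\|_{k+i}$. Initially $S_0,\|\Delta_0\|\le C\rho$. Suppose that $S_k,\|\Delta_k\|\le\sqrt\rho$. For $x'$ on the segment $[x_k,Gx_k]$, induction on $i\le T$ using (4) gives
$$\|f^ix'-f^ix_k\|\le2|\varepsilon|a_{k,k+i}\|\Delta_k\|\le4e^{-\chi(T-i)/2}\|\Delta_k\|.$$
Hence $\varepsilon Df^T=-P^u_k+O(\sqrt\rho)$ on this segment, which gives the bound on the trace. It also gives
$$f^TGx_k-Gx_k=(1-\varepsilon)\Delta_k+(f^TGx_k-f^Tx_k)=(P^s_k+O(\sqrt\rho))\Delta_k.$$
Applying $f$ to the two points on the left, we obtain
$$\Delta_{k+1}=(J_kP^s_k+O(\sqrt\rho))\Delta_k,\qquad\|\Delta_{k+1}\|\le e^{-\chi/4}\|\Delta_k\|.$$

Index the list $(f^ix_k)_{0\le i<T}$ by the residues $k+i$. When $k$ increases by one, the sum of the changes in its entries is at most $C\|\Delta_k\|$. Thus $S_k\le C\rho$ throughout, which closes the induction for small $\rho$. The lists converge, at the stated rate, to a periodic orbit $(p_k)$ of $f$. It is stable because $DF(p_k)=J_kP^s_k+O(\sqrt\rho)$.

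Finally, $v_t=p_t-\bar z_t$ has norm at most $C\rho$ and satisfies $v_{t+1}=(J_t+O(\rho))v_t$ for $0\le t<T-1$. Once its unstable component dominates, it continues to dominate and grows by $e^{\chi/4}$ at each step. Until then the norm shrinks by $e^{-\chi/4}$ at each step. This proves the last estimate. ∎

### 3.3. Controlled trajectories constructed backward

Fix $\eta>0$. By the Borel–Cantelli lemma and the theorems of Birkhoff and Egorov, there is a compact $B'\subset B$ with $|B\setminus B'|\le\eta$ and the following properties. On $B'$ the time $t_0$ is bounded, and the law of the code has bounded density with respect to $\nu$. Uniformly on $B'$, for $k\ge0$ and $0\le i\le j$,
$$h_k\le C\log(k+2),\qquad\log a_{0,k}=\lambda k+o(k),\qquad\|(Df^{j-i}(z_i))^{-1}\|\le C(j+2)^Ce^{C_0(j-i)}.\tag{5}$$
Here $C_0$ depends only on $f$. The last bound is clear if $\det Df\ne0$ on $A$. If $m=1$, it follows from (4) and (H4), the finitely many initial factors being nonzero.

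From now on constants may depend on $B'$. The symbol $o(\cdot)$ refers to $T\to\infty$ and is uniform in $z\in B'$. We take $|\varepsilon|=e^{-\lambda T+o(T)}$.

Put $k_0=\lceil T^{1/4}\rceil$. By (H4) and (5), $\sum_{t\ge k_0}\|z_t-\bar z_t\|_t=o(1)$. Induction on $t$, using (4), now gives a constant $c_0>0$ with the following property. If $k_0\le i\le t\le j$ and $\|x-z_i\|_i\le c_0/a_{i,j}$, then
$$\|Df^{t-i}(x)\|_{i\to t}\le2a_{i,t},\qquad\|f^{t-i}x-z_t\|_t\le2a_{i,t}\|x-z_i\|_i.\tag{6}$$

Put $q=e^{-\lambda T}$ and $U=\lfloor\delta T\rfloor$. Choose $\delta\le1/100$ so small that, for $0\le i\le j\le U$, the first two derivatives of $f^{j-i}$ and the inverse of $Df^{j-i}(z_i)$ are at most $q^{-0.01}$. By the inverse function theorem, $f^{U-k}$ is injective on the ball $|x-z_k|\le q^{0.7}$. Its derivatives at two points of this ball differ by a factor $I+O(q^{0.6})$, on either side and in any of our norms. Its inverse $g_k$ maps the ball $|\xi-z_U|\le q^{0.95}$ into the ball $|x-z_k|\le q^{0.9}$.

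We describe a state at time $k\le U$ by its free image at time $U$. Define
$$r_k=\frac1{a_{U,T+k}}=e^{-\lambda(T-U+k)+o(T)},\qquad\kappa_k=\frac{|\varepsilon|\,\|Df^{U-k}(z_k)\|}{r_k},\tag{7}$$
where the operator norm is taken from $|\cdot|$ to $\|\cdot\|_U$. The number $\kappa_k$ measures the effect of the control at time $k$ on the prediction $f^T(x_k)$. Note that $r_{k+1}\le e^{-\chi}r_k$.

Let $D=2\operatorname{diam}A$ and $n\le U$. We call $x$ an *$n$-source* of $z$ if
$$F^kx=g_k(\xi_k),\qquad\|\xi_k-z_U\|_U\le D\sum_{j=k}^{n-1}\kappa_jr_j\qquad(0\le k\le n).$$
In particular, $F^nx=f^nz$. Put $\Lambda(x)=\log\|Df^T(x)\|$.

**Lemma 3.3.** *Fix $M$. For large $T$, the following statements hold whenever $\sum_{k<n}\kappa_k\le M$.*

1. *The point $z$ has an $n$-source. Every $n$-source $x$ satisfies $|x-z|\le q^{0.9}$ and $\sum_{k<n}|\varepsilon|\,\|Df^T(F^kx)\|\le C_M$.*
2. *If $\sum_{k<n}\kappa_k\le s\le M$ on a Borel set $Z\subset B'$, then the $n$-sources of points of $Z$ have volume at least $(1-o(1))e^{-C_Ms}|Z|$.*
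3. *Suppose $N\le n$ and $\sum_{k<N}\kappa_k=o(1)$. If $x$ is an $n$-source and $y$ is an $N$-source of $z$, then $|f^Ux-f^Uy|\le C_Mr_N$.*
4. *Suppose $x$ is an $n$-source, $|y-x|\le q^{0.8}$ and $\|f^Uy-f^Ux\|_U=o(r_n)$. Then $F^ny=g_n(\xi)$ with $\|\xi-z_U\|_U=o(r_n)$.*
5. *We have $\Lambda(z)=\log a_{0,T}+O(k_0)$. If $\sum_{j<n}\kappa_jr_j=o(r_0)$, then $\Lambda(x)=\Lambda(z)+O(k_0)$ for every $n$-source $x$.*

*Proof.* On the ball $\mathcal B_k=\{\|\xi-z_U\|_U\le(DM+1)r_k\}$ define $H_k=f^{U-k}\circ G\circ g_k$. Then $F\circ g_k=g_{k+1}\circ H_k$.

On this ball the norm of $Df^{T+k-U}$, from $\|\cdot\|_U$ to $|\cdot|$, is at most $C_M/r_k$. Indeed, (6) applies except for a final number of steps depending only on $M$, and for those we use the bound on $Df$. For $x=g_k(\xi)$ we have
$$DH_k(\xi)=(1-\varepsilon)Df^{U-k}(Gx)\,Df^{U-k}(x)^{-1}+\varepsilon Df^{U-k}(Gx)\,Df^{T+k-U}(\xi).$$
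Therefore, on $\mathcal B_k$,
$$\|H_k\xi-\xi\|_U\le D\kappa_kr_k,\qquad\|DH_k-I\|_U\le C_M\kappa_k+q^{1/2},\qquad|\varepsilon|\,\|Df^T(x)\|\le C_M\kappa_k.\tag{8}$$

*Part 1.* Start from $\xi_n=z_U$. Given $\xi_{k+1}$, the map $\xi\mapsto\xi_{k+1}-(H_k\xi-\xi)$ preserves the ball of radius $D\kappa_kr_k$ about $\xi_{k+1}$, and this ball lies in $\mathcal B_k$. Brouwer's theorem gives $\xi_k$ in it with $H_k\xi_k=\xi_{k+1}$. Then $g_0(\xi_0)$ is a source. The bounds follow from (8) and the choice of $g_0$.

*Part 2.* Near a source put $\Psi=g_0\circ H_{n-1}\circ\dots\circ H_0\circ f^U$. The point $\Psi(x)$ is the only solution $z'$ of $f^nz'=F^nx$ within $q^{0.8}$ of $x$. So these local maps agree, and $\Psi$ maps the set of sources onto $Z$. By (8), at a source,
$$|\det D\Psi|\le(1+o(1))\prod_{k<n}(1+C_M\kappa_k+q^{1/2})^m.$$
The set of sources is analytic, hence measurable, and the area formula gives the claim.

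*Part 3.* At time $N$ the coordinates $\xi_N$ of the two trajectories differ by at most $DMr_N$. For $k<N$, the map $H_k$ multiplies distances in $\mathcal B_k$ by at least $1-C_M\kappa_k-q^{1/2}$. The product of these factors is $1-o(1)$.

*Part 4.* We have $y=g_0(f^Uy)$. By (8) and induction, the coordinates of the two trajectories remain within $o(r_n)$ of each other, and both stay in $\mathcal B_k$.

*Part 5.* Let $x$ be $z$ or one of the sources in question. Then $\|f^Ux-z_U\|_U=o(r_0)$. By (6), estimate (4) applies to the free orbit of $x$ from time $k_0$ to time $T$, with $s=o(1)$. By (5), the first $k_0$ steps and the change of norm contribute $O(k_0)$ to the logarithm. ∎

### 3.4. Two independent codes

Let $\alpha,\beta$ be independent one-sided codes with law $\nu$, continued to the left by $o$. Their common return times $0=s_0<s_1<\dots$ cut the pair into *blocks*. The block process is the first return of a product of two towers to its base. It is a full Gibbs–Markov shift, and the block length has an exponential moment [11, §§3–4]. In particular, given the first $j$ blocks, the law of the remaining ones is within a constant factor of $\nu\times\nu$.

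Let $w_j\in\Gamma$ be the product of $\varphi$ along $\beta$ up to time $s_j$, divided by the same product along $\alpha$. By (H2), changing the negative letters multiplies $w_j$ by
$$c'\,(1+O(e^{-cj})),\qquad\text{where $c'\asymp1$ is positive and independent of }j.\tag{9}$$
For two-sided codes, $w_j$ is a Hölder cocycle over the block shift. By Sinai's lemma it is cohomologous to a one-sided cocycle. Also $\log|w_1|=O(s_1)$, and this function has mean zero by symmetry.

This cocycle is aperiodic: no nontrivial character of $\Gamma$ makes it cohomologous to a constant. Indeed, a measurable transfer function is Hölder [14], so the relation can be evaluated on periodic codes. The pair $(o^\infty,o^\infty)$ shows that the constant is 1. The other periodic pairs show that the character is trivial on the generators of $\Gamma$. Likewise, by (H5), $\log|w_1|$ is not a coboundary.

We use two consequences. First, $\log|w_j|$ satisfies the invariance principle with positive variance [17]. Second, the skew product with fiber $\Gamma$ is conservative and ergodic. This is because an aperiodic Hölder cocycle over a full Gibbs–Markov shift has an exact skew product [15], and an integrable real cocycle of mean zero is recurrent [16]. Both properties pass to the natural extension.

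Call $j>j_*$ *marked* if the blocks $j-j_*,\dots,j+j_*$ equal $(o,o)$ and every block $i\ge0$ has length at most $R_o+\delta_1|i-j|$. The corresponding two-sided event has positive probability, after increasing $j_*$ if necessary. Ergodicity and (9) give
$$\text{almost surely, }\{w_j:\ j\ge j_0,\ j\text{ marked}\}\text{ is dense in }\Gamma\text{ for every }j_0.\tag{10}$$

For $s_j\le k<s_{j+1}$ put $\hat R(k)=s_{j+1}-s_j$. Given a constant $C_*$ and a level $L>0$, put
$$\hat h_k=\sup_{k'\ge0}\big(\hat R(k')-\delta_1|k-k'|\big),\qquad\hat\kappa_k=|w_j|\,e^{-L+C_*\hat h_k}.$$

**Lemma 3.4.** *For every $\eta'>0$ there are $M,\gamma>0$ such that, for all large $L$, the following holds with probability at least $1-\eta'$. For every $w\in\Gamma$ with $e^{-L-1}\le|w|\le e^{-L}$ there is a marked $j$ with*
$$\gamma L^2\le j\le s_j\le L^2/\gamma,\qquad\hat h_{s_j}\le R_o,\qquad|ww_j-1|\le\rho/2,$$
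$$\sum_{k\le\gamma L^2}\hat\kappa_k\le e^{-L/5},\qquad\sum_{k\le s_j}\hat\kappa_k\le M.$$

*Proof.* Let $W_j=\log(\nu[\alpha']/\nu[\beta'])$, where $\alpha',\beta'$ are the words up to time $s_j$. It depends only on the first $j$ blocks, and $W_j=\log|w_j|+O(1)$.

Choose a small $\gamma_1>0$ and then a much smaller $\zeta\in(0,1/2]$. Collect the blocks into groups of $l$. Put $V_i=W_{il}-L$ and $Y_i=V_{i+1}-V_i$, and let $R_i^*$ be the length of group $i$. Then $|Y_i|\le CR_i^*$, with $C$ independent of $l$. By the central limit theorem and the exponential moment, we can choose $l$ and then $y_0>0$ so that
$$\mathbb E\big(e^{\zeta Y_i}\mid\text{past}\big)\ge2,\qquad\mathbb E\big(e^{\zeta Y_i}\mathbf 1_{Y_i>y_0}\mid\text{past}\big)\le\tfrac12.$$

Let $\tau$ be the first $i$ with $V_i\ge0$, let $t^*=s_{\tau l}$, and put $Q_N=\mathbb E\sum_{i<\tau\wedge N}e^{\zeta V_i}$. The two inequalities give, respectively,
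$$Q_N\le\mathbb Ee^{\zeta V_{\tau\wedge N}}\le e^{\zeta y_0}+Q_N/2.$$
So $Q_\infty$ is bounded independently of $L$. Given the past, the probability that $R_i^*>M_1+\gamma_1|V_i|$ is at most $Ce^{-cM_1}e^{-\zeta|V_i|}$. Hence, for large $M_1$, with probability at least $1-\eta'/3$,
$$\sum_{i<\tau}e^{\zeta V_i}\le M_1,\qquad R_i^*\le M_1+\gamma_1|V_i|\ \ (i<\tau),\qquad\hat R(k)\le M_1+\delta_1(k-t^*)\ \ (k\ge t^*).\tag{11}$$

Assume (11). If $k,k'$ lie in groups $i,i'<\tau$, then $|V_{i'}-V_i|\le C(|k-k'|+R_i^*+R_{i'}^*)$. For small $\gamma_1$ this gives
$$R_{i'}^*\le3(M_1+\gamma_1|V_i|)+\delta_1|k-k'|.$$
Together with the last bound in (11), it follows that $\hat h_k\le3(M_1+\gamma_1|V_i|)$. So, again for small $\gamma_1$, group $i$ contributes at most $e^{CM_1}e^{V_i/2}$ to $\sum\hat\kappa_k$. Therefore $\sum_{k<t^*}\hat\kappa_k\le M_1e^{CM_1}$. Since $|V_{\tau-1}|+V_\tau\le CR^*_{\tau-1}$, the numbers $|V_{\tau-1}|$, $V_\tau$ and $\hat h_{t^*}$ are $O(M_1)$.

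The pair restarted at $t^*$ has law at most $C\,\nu\times\nu$. The number $ww_{\tau l}$ lies in a compact subset of $\Gamma$ that depends only on $M_1$. Apply (9) and (10) to the restarted pair, with $j_0$ large. With probability at least $1-\eta'/3$, every $w$ then has an index $j\ge\tau l+j_0$, marked for the restarted pair, with $|ww_j-1|\le\rho/2$ and with $s_j-t^*$ bounded independently of $L$ and $w$.

Take $j_0$ so large that $\delta_1j_0$ exceeds the bound on $\hat h_{t^*}$. Then the times before $t^*$ contribute nothing positive to $\hat h_{s_j}$, so $\hat h_{s_j}\le R_o$. In the statement, "marked" is understood for this restarted pair; below we use only its central blocks $(o,o)$. The bounded final stretch adds a bounded amount to $\sum\hat\kappa_k$.

Finally, by the invariance principle and the law of large numbers, for small $\gamma$ the following holds with probability at least $1-\eta'/3$: we have $W_j\le L/2$ for $j\le\gamma L^2$, and $t^*\le L^2/(2\gamma)$. This gives the bounds on $j$ and $s_j$. It also bounds the first sum by $(\gamma L^2+1)e^{CM_1-L/4}\le e^{-L/5}$. ∎

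### 3.5. Good points

Given $M,\gamma,b>0$ with $b^2\le\gamma\delta$, put $N=\lfloor\gamma b^2T\rfloor$. We call $(z,\theta)$ *good* if there is $n\in[N,\,b^2T/\gamma]$ such that:

- $\sum_{k<N}\kappa_k\le1/T$ and $\sum_{k<n}\kappa_k\le M$;
- the hypotheses of Lemma 3.2 on the code, on $h$ and on $\varepsilon$ hold at time $n$;
- $|\bar z_{t+k}-\bar z_t|>e^{-\sqrt T}$ for $t=\lfloor T/4\rfloor$ and $1\le k\le T/2$.

For a good pair we have the implication
$$F^ny=g_n(\xi),\quad\|\xi-z_U\|_U=o(r_n)\qquad\Longrightarrow\qquad\theta\text{ captures }y.\tag{12}$$
Indeed, the free orbit of $F^ny$ is within $q^{0.9}$ of $z_t$ up to time $U$, and (6) controls it up to time $T+n$. So Lemma 3.2 applies, and (3) follows because $n\le T/100$. The last estimate of that lemma and the third condition above exclude a period $k\le T/2$.

**Lemma 3.5.** *There are $M,\gamma>0$, independent of $b$, with the following property. For each $z\in B'$ take an interval of length $b\sqrt T$ inside $[\Lambda(z)+b\sqrt T,\ \Lambda(z)+3b\sqrt T]$. Let $\theta$ be uniform on the dyadic gains with $\log|\theta|$ in this interval. Then, for fixed $b$ and large $T$,*
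$$\int_{B'}\mathbb P\big((z,\theta)\text{ is not good}\big)\,dz\le\eta.$$

*Proof.* We begin with the third condition. For a Lipschitz map and an ergodic measure of positive entropy, almost every point has a $c>0$ such that its return time to distance $r$ is at least $r^{-c}$ for small $r$ [18, Lemmas 12, 14, 16]. So the $\bar\nu$-measure of the points that return within $2e^{-\sqrt T}$ in at most $T$ steps tends to zero. Redraw the negative letters of the code from their conditional law. By (H4), this moves the points in the third condition by $O(e^{-cT})$. The new point at time $t$ has law at most $C\bar\nu$. Hence the third condition fails on volume $o(1)$.

Let $t_1\ge t_0$ be the first time such that $t_1$ and $t_1+T$ are both return times. The tower with heights $R_i/d$ is mixing [11]. Therefore the return patterns after $t_0$ and after $t_0+T$ are asymptotically independent. Two independent patterns almost surely have a common return. So there is $k_1$ such that $t_1-t_0\le k_1$ outside volume $\eta/3$, for all large $T$.

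Let $\alpha'$ be the shortest word of length at least $T/3$ that starts at $t_1$. Let $\beta$ be the code that starts at $t_1+T$. The whole code has the form $u\alpha'v\beta$. Apply the Gibbs property, and note that words of a given length have disjoint cylinders. On $\{t_1-t_0\le k_1\}$, this bounds the law of $(\alpha',\beta)$ by $C(k_1+1)$ times its law for independent codes. Consequently, for each large integer $L$ and outside volume $C(k_1+1)\eta'$, some continuation $\alpha$ of $\alpha'$ makes $(\alpha,\beta)$ satisfy the conclusion of Lemma 3.4.

By (H2) and (9), there is a positive $c'(z)\asymp1$ such that
$$-\varepsilon\Phi(t_1+s_j)=ww_j\,(1+o(1)),\qquad w=-c'\varepsilon\Phi(t_1),$$
when $j\to\infty$ and $s_j\le U$. For small $j$ the same relation holds up to a bounded factor. Our choice of $\varsigma_T$ ensures that $w\in\Gamma$.

Let $L=\lfloor-\log|w|\rfloor$. By part 5 of Lemma 3.3, $L=\log|\theta|-\Lambda(z)+O(k_0)$. Thus $L\in[b\sqrt T/2,\,4b\sqrt T]$, and for fixed $z$ each value of $L$ has probability $O(1/(b\sqrt T))$. Summing over $L$, we find that Lemma 3.4 fails on expected volume at most $C(k_1+1)\eta'$. This is below $\eta/3$ for a suitable $\eta'$, independent of $b$.

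It remains to compare $\kappa$ with $\hat\kappa$. Let $k_0\le k\le U$. By (5), letters at distance at least $k_0/2$ do not affect $h_k$ or $h_{k+T}$. All nearer letters belong to the pair. Hence $h_k,h_{k+T}\le\hat h_{k-t_1}$. By (6), (7) and Lemma 3.1,
$$\kappa_k\le Ce^{Ch_k}|\varepsilon|a_{k,k+T}\le Ce^{C(h_k+h_{k+T})}|\varepsilon|u_{k,k+T}\le C\hat\kappa_{k-t_1}.$$
In the last step the unfinished block costs a factor at most $e^{C\hat h_{k-t_1}}$. So $C_*$ can be chosen to depend only on $f$ and the tower.

For $k<k_0$ we have $\kappa_k\le e^{Ck_0}\kappa_{k_0}\le Ce^{Ck_0-L/5}$. Thus $(z,\theta)$ is good with $n=t_1+s_j$, after enlarging $M$ and dividing $\gamma$ by 17. ∎

## 4. Main result

For $W>0$ let $\Theta_T(W)$ be the set of dyadic gains with $\big|\log|\theta|-\lambda T\big|\le W\sqrt T$.

**Theorem 4.1.** *Let $f$ be as in Section 2 and satisfy (H1)–(H5). For every $\eta>0$ there are $W$ and $K$ such that the following holds for all sufficiently large multiples $T$ of $d$. If $\theta_1,\dots,\theta_K$ are drawn independently and uniformly from $\Theta_T(W)$, then*
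$$\mathbb E\,\big|\{x\in B:\ x\text{ is captured by none of }\theta_1,\dots,\theta_K\}\big|<\eta.$$
*In particular, some $K$ constant gains capture all of $B$ except a set of volume less than $\eta$.*

*Proof.* It suffices to prove the bound with a fixed multiple of $\eta$. Take $B'$ from Section 3.3 and $M,\gamma$ from Lemma 3.5, with $\gamma<1$. By part 5 of Lemma 3.3 and the invariance principle for $\log|\varphi|-\lambda R$, there is $W$ such that
$$|\Lambda-\lambda T|\le(W-1)\sqrt T\tag{13}$$
on $B'$ outside volume $\eta$. Let $E\subset B'$ be the set captured by none of the $K$ gains.

*Step 1: selecting gains at one scale.* Fix $b$ with $b^2\le\gamma\delta$. Divide the line into consecutive intervals $I_i$ of length $b\sqrt T$. By averaging over translations, place them so that $\Lambda$ is within $T^{1/3}$ of an endpoint only on a subset of $B'$ of volume $o(1)$.

Extend the sample of gains to an infinite sequence. For each $I_i$ that meets the range (13), select the first gain with $\log|\theta|\in I_{i+2}$. It is uniform on the dyadic gains of that interval. Assign it to the points with $\Lambda\in I_i$. We assume for now that all selected gains are among the first $K$.

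Let $Z$ consist of the points of $B'$ that satisfy (13), are good for their gain, and have $\Lambda$ farther than $T^{1/3}$ from the endpoints. By Lemma 3.5,
$$\mathbb E|B'\setminus Z|\le3\eta.$$
For $z\in Z$ let $n(z)$ be the least admissible time. We have
$$\sum_{j<n(z)}\kappa_jr_j\le(1/T+Me^{-\chi N})r_0.$$
By part 5 of Lemma 3.3, every $N$-source and $n(z)$-source of $z$ has its value of $\Lambda$ in the same interval as $z$. So sources that belong to different intervals are distinct.

*Step 2: many points have a source in $E$.* Let $Z'\subset Z$ consist of the points with no $N$-source in $E$. The sets $Z'$ and $Z\setminus Z'$ are Lebesgue measurable, and we pass to Borel subsets of the same volume when needed.

By part 2 of Lemma 3.3, the $N$-sources of $Z'$ have volume at least $(1-o(1))|Z'|$. They avoid $E$ and lie within $q^{0.9}$ of the compact set $B'$. Hence $|Z'|\le|B'|-|E|+o(1)$, and so
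$$|Z\setminus Z'|\ge|E|-|B'\setminus Z|-o(1).$$

*Step 3: a captured set close to $E$.* Let $X$ be the set of $n(z)$-sources of the points $z\in Z\setminus Z'$. Suppose that one point $x$ occurs with two times $n_1<n_2$. The gain is the same in both cases. Lemma 3.2 gives $|\varepsilon|\,\|Df^T(F^kx)\|\ge1/(2m)$ for $k\ge n_1$. Part 1 of Lemma 3.3 then gives $n_2-n_1\le2mC_M$.

Each point is therefore counted a bounded number of times. Summing part 2 of Lemma 3.3 over times and intervals, we obtain
$$|X|\ge c_M\big(|E|-|B'\setminus Z|-o(1)\big),\tag{14}$$
where $c_M>0$ does not depend on $b$. By parts 1 and 3 of that lemma and by (7), every $x\in X$ has a companion $y\in E$ with
$$|x-y|\le2q^{0.9},\qquad|f^Ux-f^Uy|\le e^{-\lambda(T-U+N)+o(T)}.\tag{15}$$

*Step 4: separated scales.* Take an integer $J\ge|A|/(c_M\eta)$. Choose $b_1<\dots<b_J$ with
$$b_J^2\le\gamma\delta,\qquad\gamma b_{j+1}^2\ge2b_j^2/\gamma.$$
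Let $Z_j,X_j,N_j$ be the corresponding objects. The total number of intervals is bounded independently of $T$, and each is hit by a random gain with probability bounded below. So there is $K$, independent of $T$, such that all selected gains are among the first $K$ with probability at least $1-\eta$.

On this event the sets $X_j$ are disjoint. Suppose that $x\in X_i\cap X_j$ with $i<j$. At scale $i$, the point $x$ is an $n$-source of a good point, with $n\le N_j/2+1$. At scale $j$, it has a companion $y\in E$ satisfying (15) with $N=N_j$.

The difference $N_j-n$ is at least a positive multiple of $T$. By (5) and (7), it follows that $\|f^Ux-f^Uy\|_U=o(r_n)$, where the norm and the radius belong to the good point of scale $i$. Part 4 of Lemma 3.3 and (12) show that the gain of scale $i$ captures $y$. This contradicts $y\in E$.

The sets $X_j$ lie in $A$. Summing (14), we get, on the same event,
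$$|E|\le\frac{|A|}{c_MJ}+\frac1J\sum_{j=1}^J|B'\setminus Z_j|+o(1).$$
Hence $\mathbb E|E|\le(4+|A|)\eta+o(1)$. Since $|B\setminus B'|\le\eta$, the theorem follows. ∎

**Corollary 4.2.** *Under the same assumptions, as $T\to\infty$ through multiples of $d$:*

1. *There are $W,c>0$, independent of $T$, such that at least a proportion $c$ of the gains in $\Theta_T(W)$ each capture a set of volume at least $c$.*
2. *For any $C>\lambda/\log2$, the points of $B$ captured by none of the gains $\varsigma_T2^k$, $1\le k\le CT$, have volume tending to zero.*

*Proof.* Take $\eta=|B|/2$. The mean volume of the part of $B$ captured by one gain is then at least $|B|/(2K)$. This volume never exceeds $|B|$, which gives part 1. For every $W$, the gains in part 2 eventually include $\Theta_T(W)$, and $\eta$ is arbitrary. ∎

One step of (1) takes $T+1$ evaluations of $f$. Thus the $K$ runs of Theorem 4.1 reach the accuracy $e^{-\chi T/8}$ with $KT(T+1)$ evaluations. If only an upper bound for $\lambda$ is known, the doubling search takes $O(T^3)$ evaluations. If $\varsigma_T$ is unknown, one tries both signs.

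## 5. Examples

Conditions (H1)–(H4) are supplied by published tower constructions. For (H5) it suffices that the tower contain three cycles with multiplicatively independent multipliers. Indeed, after the three words are repeated to a common length, two of their ratios have rationally independent logarithms of absolute values. The squares of these ratios generate a dense subgroup of $\mathbb R_+$. The towers below contain infinitely many distinct cycles, so the next lemma applies to them.

**Lemma 5.1.** *If $c$ is transcendental, the multipliers of distinct cycles of $x^2+c$ are multiplicatively independent. If $a,b$ are algebraically independent, the same holds for the unstable multipliers of distinct saddle cycles of $(x,y)\mapsto(1-ax^2+y,\,bx)$.*

*Proof.* Suppose that $\prod\mu_i^{k_i}=1$ with $k_1\ne0$, and choose a point $x_i$ on each cycle. Let $V$ be the Zariski closure of $(c,x_1,x_2,\dots)$ over $\overline{\mathbb Q}$. It is an irreducible curve, finite over the $c$-line. The relation, cleared of denominators, holds on $V$.

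As $c\to\infty$, all periodic points tend to infinity. So $\mu_1$ is proper on $V$, and it vanishes at some point. If another $\mu_i$ vanished there, both cycles would contain the critical point and would coincide. A superattracting cycle has a unique continuation, so they would coincide on all of $V$. Hence only $\mu_1$ vanishes there, which contradicts the relation.

For the Hénon map, form the analogous surface, including the $\mu_i$ among the coordinates. It is finite over $\{a\ne0\}$, since cycles solve $ax_k^2=1-x_{k+1}+bx_{k-1}$. Take a point over $(a_0,0)$ with $a_0$ transcendental. The multipliers of $1-a_0x^2$ are nonzero and are not roots of unity. So the cycles continue uniquely and remain distinct there.

Near this point, a cycle of period $n_i$ has eigenvalues $m_i$ and $(-b)^{n_i}/m_i$, where $m_i$ tends to the scalar multiplier. The relation becomes $\prod m_i^{\pm k_i}=\pm b^k$. Letting $b\to0$ forces $k=0$, and squaring contradicts the scalar case. ∎

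### 5.1. Logistic mapping

Let $f(x)=hx(1-x)$ with $3<h<4$, and let $A=[s,1-s]$ with $s>0$ small. Almost every parameter without an attracting cycle satisfies the Collet–Eckmann condition [20]. Such maps have a tower with exponential tails [19], and its basin has full measure in $A$. The map is affinely conjugate to $x^2+h(2-h)/4$, so (H5) holds for transcendental $h$. Theorem 4.1 therefore applies to almost every such map without an attracting cycle.

### 5.2. Hénon mapping

For every small $b>0$, Benedicks and Carleson [21] found a set of parameters $a$ of positive measure with a strange attractor. Benedicks and Young [22] constructed a horseshoe with exponential return tails for these maps. It gives (H1)–(H4), with $B$ the set of points of a trapping region that land on its stable curves. Theorem 4.1 applies whenever $a,b$ are algebraically independent, and hence to almost every Benedicks–Carleson pair.

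### 5.3. Uniformly hyperbolic attractors

For an Axiom A attractor of a $C^2$ diffeomorphism in $\mathbb R^m$ with one unstable direction, (H1)–(H4) follow from [10]. The set $B$ has full measure in a trapping region. Here (H5) remains an assumption.

## 6. Conclusion

Under (H1)–(H5), the basins of long cycles of the scheme (1) are large when taken together. A suitable single gain captures a fixed volume, and a bounded number of gains captures all but an arbitrarily small part of the basin of the tower. This justifies the doubling search of [4] for these maps, at a cost polynomial in the period.

We do not prove that one gain captures nearly all points, and the proof gives no explicit value of $K$. The theorem assumes exact arithmetic and one unstable direction. It does not cover nonsmooth maps such as the Lozi map, or arithmetic cases such as the logistic map with $h=4$. We do not verify its assumptions for the particular parameters used in the experiments of [4].
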